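# Managing Complete SIS Networks with Priced Treatments: An Approximation Scheme up to Change Probability One Half, and Hardness Beyond

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Péron et al. proposed two algorithms for Markov decision processes on complete Susceptible-Infected-Susceptible (SIS) networks whose nodes seldom change state. One has a performance guarantee but takes exponential time. The other takes polynomial time but has no guarantee. We determine when both can be had, in the model where each treatment has a price and the number of simultaneous treatments is not capped. Let $p$ be the largest probability that a node changes state in one step, $\gamma$ the discount factor and $R$ the range of the one-step reward. If $p\le 1/2$, the control problem is exactly a convex program over continuous sub-states. For every fixed $\varepsilon>0$, a randomized online policy then comes within $\varepsilon R/(1-\gamma)$ of the optimal value, in expected time polynomial in the size of the network and in $1/(1-\gamma)$. The transmission matrix is otherwise arbitrary, and both eradication and containment are covered. The threshold is sharp: under any bound on $p$ larger than $1/2$, the same approximation is NP-hard for some fixed $\varepsilon$ and $\gamma$.

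## KEYWORDS

Markov decision process; SIS networks; Approximation scheme; Computational threshold; Auction algorithm; Invasive species

## 1 INTRODUCTION

A factored Markov decision process (MDP) can have a short description and exponentially many states. SIS networks are a standard example. Each node is infested or susceptible, infested nodes contaminate others, and a manager decides at every step which nodes to treat. Dynamic programming faces three curses of dimensionality here: the numbers of current states, of successor states and of actions all grow exponentially with the number $N$ of nodes.

In this paper, we show that all three can be overcome, up to an additive error, when treatments are paid for individually and nodes do not change state too readily. We also locate the point at which this stops being possible.

### 1.1 Motivation: complete networks that change slowly

Péron et al. [14] studied the management of *Aedes albopictus* on 17 Torres Strait islands. Any island can infest any other, so methods that rely on small neighborhoods do not apply. They relied instead on slow change, measured by the largest probability $p$ that a node changes state in one step. Their *Neighbor* algorithm has an error bound but visits all $2^N$ states. Their *Continuous* algorithm replaces binary sub-states by probabilities and scales well, but has no error bound. This leaves open whether slow change makes near-optimal management tractable.

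We keep their dynamics and their two objectives, with one change. They allow at most three islands to be managed at a time. We charge a price for each treatment, as is common in the control of epidemics on graphs [16, 17].

### 1.2 Approximate approaches

Earlier work falls into three groups.

First, there are general planning methods. Sparse sampling [12] has a guarantee, but it enumerates the actions and is exponential in the horizon. Approximate linear programming [9, 16] restricts the form of the value function and need not approach the optimum.

Second, there are guarantees specific to epidemics. Drakopoulos et al. [8] bound the extinction time when the budget is large compared with the cutwidth. Babay et al. [3] approximate interventions made once, before an outbreak. The closest work is that of Watkins and Pappas [17]. In a model where susceptible nodes can be protected at a price, they show that one step of a particular rollout policy is a submodular minimization. They do not approximate the optimal policy.

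Third, recursive simulation handles some multistage problems whose randomness does not depend on the decisions. Examples are optimal stopping [7], the value of online bipartite independent set on a known graph [6], packing and bipartite problems of bounded degree [5], and convex programs with bounded constants per stage [19]. An SIS-MDP is not given in such a form. Nor are its degrees bounded, since one untreated node may cause any number of later infestations.

Our main results are the following.

- For $p\le1/2$, priced SIS-MDPs have an additive approximation scheme that is polynomial in the size of the network and in the effective horizon (Theorem 1). To our knowledge, it is the first such scheme for arbitrary transmission matrices.
- For any larger bound on $p$ there is no such scheme, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).

The scheme has two steps. We first show that a model with continuous sub-states can be made exact. We then solve that model by simulating a small part of an exponentially large auction.

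## 2 MATERIAL AND METHODS

### 2.1 SIS-MDPs with priced treatments

A state is a vector $s\in\{0,1\}^N$, where $s_i=1$ means that node $i$ is infested. At each step the manager chooses a sub-action $\ell_i\in\{0,\dots,m\}$ for every node, for example no, light or strong management. Every combination is allowed. The sub-actions have effectiveness $a_i^0\le\dots\le a_i^m$ and prices $0=\lambda_i^0\le\dots\le\lambda_i^m$.

As in [14], nodes move independently given the state and action, with

$$\Pr(s_i'=1)=\begin{cases}1-a_i^{\ell_i}&\text{if }s_i=1,\\ 1-\prod_{j\ne i}(1-s_jp_{ji})&\text{if }s_i=0.\end{cases}\tag{1}$$

Given weights $c_i\ge0$, the reward is $\sum_ic_i(1-s_i)-\sum_i\lambda_i^{\ell_i}$. The eradication objective has all weights equal. For containment, the mainland is a node of effectiveness zero that carries the only positive weight.

The initial state $s_0$ and the discount factor $\gamma\in(0,1)$ are given, and $V^*$ is the optimal expected discounted reward. We write

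$$C=\sum_ic_i,\qquad \Lambda=\sum_i\lambda_i^m,\qquad R=C+\Lambda>0,\qquad T=\frac1{1-\gamma}.$$

The values of all policies lie in an interval of length $RT$.

Let $q_i=1-\prod_{j\ne i}(1-p_{ji})$. The parameter of [14, Eq. (10)] is $p=\max_i\max(a_i^m,q_i)$. In the rest of Section 2 we assume

$$a_i^m+q_i\le1\quad\text{for all }i,\tag{2}$$

which holds whenever $p\le1/2$.

### 2.2 Separating chance from decisions

For each node $i$ and time $t$, we independently draw a pair $(D_{i,t},G_{i,t})$. The set $D_{i,t}$ contains each $j\neq i$ independently with probability $p_{ji}$. The number $G_{i,t}\in\{0,\dots,m+1\}$ is the least sub-action that would clear the node.

If $D_{i,t}\ne\emptyset$, we set $G_{i,t}=m+1$. Otherwise we draw $G_{i,t}$ so that, unconditionally, $\Pr(G_{i,t}\le\ell)=a_i^\ell$ for all $\ell\le m$. This is possible because (2) says that $a_i^m\le\Pr(D_{i,t}=\emptyset)$. Now set

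$$s_{i,t+1}=1\iff\big(s_{i,t}=1\text{ and }\ell_{i,t}<G_{i,t}\big)\ \text{ or }\ \big(s_{j,t}=1\text{ for some }j\in D_{i,t}\big).\tag{3}$$

This reproduces (1), because $\ell_{i,t}\ge G_{i,t}$ implies $D_{i,t}=\emptyset$. It is a graphical representation in the sense of Harris [11]. We call the collection $\xi_t$ of these pairs the *noise* at time $t$, and $(\xi_0,\dots,\xi_{t-1})$ the *history* at time $t$.

A manager who sees only states can still use policies that depend on the history. After observing $s_{t+1}$, the manager draws $\xi_t$ from its conditional law given $(s_t,\ell_t,s_{t+1})$. By induction on $t$, the states, actions and noise then have the same joint law as under (3). The draw can be made node by node by rejection. Since a node has two possible outcomes, this takes at most two trials per node on average.

### 2.3 First step: an exact continuous model

Fix a horizon $H$. The *cost* of a policy is

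$$\mathbb E\sum_{t<H}\gamma^t\sum_i\big(c_is_{i,t}+\lambda_i^{\ell_{i,t}}\big).$$

A *plan* consists of numbers $y_{i,t}^\ell\in[0,1]$ for $t<H$ and $1\le\ell\le m$. Each may depend on the history at time $t$ and on private random numbers. The value $y_{i,t}^\ell=1$ means: count node $i$ as infested, and give it less than sub-action $\ell$.

Put $\bar y_{i,t}=\max_\ell y_{i,t}^\ell$, and let empty maxima be zero. A plan defines continuous sub-states by $x_{i,0}=\max(s_{i,0},\bar y_{i,0})$ and

$$x_{i,t+1}=\max\Big(\bar y_{i,t+1},\ o_{i,t},\ \max_{j\in D_{i,t}}x_{j,t}\Big),\qquad o_{i,t}=\begin{cases}x_{i,t}&\text{if }G_{i,t}=m+1,\\ \max_{1\le\ell\le G_{i,t}}y_{i,t}^\ell&\text{otherwise.}\end{cases}\tag{4}$$

We charge each infested node for the strongest treatment and refund the levels that are not used. With $\kappa_i=c_i+\lambda_i^m$ and $\sigma_i^\ell=\lambda_i^\ell-\lambda_i^{\ell-1}$, this gives

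$$J(y)=\mathbb E\sum_{t<H}\gamma^t\sum_i\Big(\kappa_ix_{i,t}-\sum_\ell\sigma_i^\ell y_{i,t}^\ell\Big).\tag{5}$$

The function $J$ is convex, since each $x_{i,t}$ is a maximum of coordinates of $y$ and constants.

**Proposition 1.** *Assume (2). The minimum of $J$ over plans equals the minimum cost over policies. Moreover, given a plan $y$, draw one number $\theta$ uniformly from $(0,1)$. Give each infested node the largest sub-action $\ell$ with $y_{i,t}^1,\dots,y_{i,t}^\ell\le\theta$, and give each susceptible node sub-action $0$. This policy has cost at most $J(y)$.*

*Proof.* Given a policy, let $y_{i,t}^\ell$ be the indicator that $s_{i,t}=1$ and $\ell_{i,t}<\ell$. Comparing (3) with (4) gives $x_{i,t}\le s_{i,t}$ by induction. The $(i,t)$ term of (5) is therefore at most $s_{i,t}(c_i+\lambda_i^{\ell_{i,t}})$. So $J(y)$ is at most the cost of the policy.

Conversely, take a plan and replace every $y$ by $\mathbf 1[y>\theta]$. Thresholding commutes with maxima, so every $x$ becomes $\mathbf 1[x>\theta]$, and the mean of (5) is unchanged. We may therefore assume that $y$ is binary.

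We claim that the stated policy has $s_{i,t}\le x_{i,t}$. This holds at time $0$ and is preserved by transmission through $D_{i,t}$. It remains to consider a node with $s_{i,t}=1$ and $\ell_{i,t}<G_{i,t}$. If $G_{i,t}=m+1$, then $o_{i,t}=x_{i,t}=1$. Otherwise $\ell_{i,t}+1\le G_{i,t}\le m$ and $y_{i,t}^{\ell_{i,t}+1}=1$, so again $o_{i,t}=1$. This proves the claim.

If $x_{i,t}=0$, the node costs nothing and its term in (5) is zero. If $x_{i,t}=1$, let $\ell$ be the largest index with $y_{i,t}^1=\dots=y_{i,t}^\ell=0$, or $0$ if there is none. The term in (5) is at least $c_i+\lambda_i^\ell$, which bounds the cost of the node. □

The *Continuous* algorithm of [14] multiplies marginal probabilities and so ignores the dependence between nodes. Recursion (4) takes maxima along sampled transmissions and loses nothing.

### 2.4 A bipartite graph on histories

Fix $\delta\in(0,1/2]$, and let $H$ be the least integer with $\gamma^H\le\delta$. Then $H\le1+T\ln(1/\delta)\le T/\delta$.

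Call $(i,\ell)$ *cheap* if $\sigma_i^\ell<\delta R/(mN)$, and fix $y_{i,t}^\ell=0$ for cheap pairs. Doing so cannot increase any $x_{i,t}$, and it forgoes refunds of at most $\delta RT$. Hence the minimum of $J$ rises by at most $\delta RT$.

Unrolling (4) writes $x_{j,t'}$ as a maximum of some coordinates of $y$ and of $s_0$. Which ones occur is determined by the history at time $t'$. We call $(j,t')$ *forced* if an initial coordinate equal to $1$ occurs.

Using only histories of positive probability, we define a finite weighted bipartite graph.

- A *bidder* $u=(i,t,\ell,\omega)$ consists of a pair $(i,\ell)$ that is not cheap and a history $\omega$ at a time $t<H$. Its weight is $\mu(u)=\gamma^t\sigma_i^\ell\Pr(\omega)$.
- An *item* $z=(j,t',\omega')$ consists of a node with $\kappa_j>0$ and a history $\omega'$ at a time $t'<H$ under which $(j,t')$ is not forced. Its weight is $\mu(z)=\gamma^{t'}\kappa_j\Pr(\omega')$.
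- We write $u\sim z$ if $\omega'$ extends or equals $\omega$, and $y_{i,t}^\ell$ occurs in $x_{j,t'}$ under $\omega'$.

Let $U$ and $Z$ be the sets of bidders and items. A deterministic plan is a vector $y\in[0,1]^U$. Up to an additive constant, $J(y)$ equals

$$\Phi(y)=\sum_{z}\mu(z)\max_{u\sim z}y_u-\sum_u\mu(u)y_u.\tag{6}$$

A randomized plan is a mixture of deterministic ones. Minimizing $\Phi$ is a selection problem in the sense of Rhys [15], and thus a minimum cut problem, on a graph of exponential size.

We have $\mu(U)\le\Lambda T$ and $\mu(Z)\le RT$. With $\Delta=mNT/\delta$, we also have

$$\#\{u:u\sim z\}\le\Delta\quad\text{for all }z,\qquad \sum_{z\sim u}\mu(z)\le\Delta\,\mu(u)\quad\text{for all }u.\tag{7}$$

Indeed, an item has at most $mNH$ neighbors, and the second sum is at most $\gamma^tRT\Pr(\omega)$.

### 2.5 Second step: the *Auction* algorithm

Fix an integer $L\ge1$. For $u\sim z$, define the rates

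$$A(u,z)=L^2\mu(z)/\mu(u),\qquad A(z,u)=L^2.$$

To motivate the algorithm, picture each vertex $v$ as a population of mass $\mu(v)$ whose members carry a level between $0$ and $L$. In each round, unmatched bidders meet items at random times, and take the first available item whose level does not exceed theirs. An item that is taken leaves its previous partner and rises in level. A bidder that takes nothing also rises.

Algorithm 1 follows one individual. Algorithm 2 finds its first successful meeting before time $\tau$, by checking whether the other party was still available. Every call uses fresh randomness.

**Algorithm 1** Run$(v,n)$

```
level = 0, partner = none
for r = 1 : n do
    if v is an item then
        if Search(v, level, r, 1) returns (u, k) then level = k + 1
    else if partner is an item z then
        if Search(z, level + 1, r, 1) ≠ none then partner = none
    else if level < L then
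        if Search(v, level, r, 1) returns (z, k) then partner = z
        else level = level + 1
Output: (level, partner)
```

**Algorithm 2** Search$(v,k,r,τ)$

```
Draw a Poisson process of points (τ', v'), with 0 < τ' < τ and v' ~ v,
    of intensity A(v, v') dτ'
for each point (τ', v'), in increasing order of τ', do
    (k', partner') = Run(v', r - 1)
    if (v is a bidder and k' ≤ k) or
       (v is an item and partner' = none and k ≤ k' < L) then
        if Search(v', k', r, τ') = none then return (v', k')
Output: none
```

Let $Y_u$ be the level returned by Run$(u,L^2)$, divided by $L$. Let $W_n(v)$ be the expected number of calls to Run, at any depth and including the first, made by Run$(v,n)$.

**Proposition 2.** *On any finite bipartite graph with positive weights satisfying (7),*

$$\mathbb E\,\Phi(Y)\le\min_{y\in[0,1]^U}\Phi(y)+\frac{5\mu(U)}L,\qquad \sum_u\mu(u)W_{L^2}(u)\le(1+2L^2\Delta)^{L^2}\mu(U\cup Z).$$

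*Proof.* See Appendix A. □

The levels come from auction and push-relabel methods [4, 10], and the use of about $L^2$ rounds of greedy matching follows Assadi et al. [2]. Local simulation of random greedy matching is due to Nguyen and Onak [13]. Yoshida et al. [18] proved that its average cost is polynomial in the degree, and our work bound is a continuous counterpart of theirs. Our version handles weighted graphs in which a bidder has exponentially many neighbors that can only be sampled.

Sampling is easy on the graph of Section 2.4. The neighbors of an item are listed by tracing (4) backwards. For a bidder $(i,t,\ell,\omega)$, we propose each $(j,t')$ with $t\le t'<H$ at rate $L^2\gamma^{t'-t}\kappa_j/\sigma_i^\ell$. We extend $\omega$ to time $t'$ by simulation, and keep the result if it is a neighbor. The total proposal rate is at most $L^2\Delta$.

## 3 RESULTS

The *Auction* policy is Algorithm 3. We count arithmetic operations and elementary random draws at unit cost.

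**Algorithm 3** Auction$(ε,δ)$

```
L = ⌈5/ε⌉, draw θ uniformly from (0,1), ω = empty history
for t = 0 : H - 1 do
    for each pair (i, l) do
        y(i, l) = 0 if (i, l) is cheap,
                  otherwise (level of Run((i, t, l, ω), L²)) / L
    Apply the sub-actions of Proposition 1, using y and θ
    Observe the new state, draw the noise as in Section 2.2, append it to ω
From time H on, apply sub-action 0 everywhere
```

**Theorem 1.** *Consider a priced SIS-MDP satisfying (2), for instance one with $p\le1/2$. For all $\varepsilon,\delta\in(0,1/2]$, the Auction policy observes only states and has value at least*

$$V^*-\frac{\varepsilon\Lambda+2\delta R}{1-\gamma}.$$

*Its expected running time, summed over all time steps, is*

$$\Big(\frac{mN}{\varepsilon\delta(1-\gamma)}\Big)^{O(1/\varepsilon^2)}.$$

*Proof.* Let $J^*$ be the minimum cost over $H$ steps. Later costs are nonnegative, so $V^*\le CT-J^*$.

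The policy rounds the randomized plan $Y$, evaluating it only along the realized history. By Proposition 1, Section 2.4 and Proposition 2, its cost over $H$ steps is at most $J^*+\delta RT+\varepsilon\Lambda T$. The later steps cost at most $\gamma^HCT\le\delta RT$. This proves the bound on the value.

The bidder $u=(i,t,\ell,\omega)$ is evaluated with probability $\Pr(\omega)=\mu(u)/(\gamma^t\sigma_i^\ell)$. Since $\gamma^t>\delta$ for $t<H$, this probability is at most $\mu(u)mN/(\delta^2R)$. By Proposition 2, the expected number of calls to Run is at most

$$\frac{2mNT}{\delta^2}\,(1+2L^2\Delta)^{L^2}.$$

Each call to Search is either one of the at most $L^2$ made directly by a call to Run, or immediately follows a call to Run. Apart from its recursive calls, it takes expected time polynomial in $L$ and $\Delta$. □

Taking $\delta=\varepsilon$ gives a loss of at most $3\varepsilon RT$. This is the scale of the error bound for the *Neighbor* algorithm, now reached without listing states, successors or actions. The theorem is stronger when damages are much larger than prices: $C$ enters the loss only through $\delta$, and the time is polynomial in $1/\delta$.

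The next result shows that the constant $1/2$ cannot be raised.

**Theorem 2.** *For every $\bar p>1/2$ there are constants $\gamma\in(0,1/2]$ and $\varepsilon>0$ with the following property. On complete priced SIS networks with $m=1$, discount factor $\gamma$ and $p\le\bar p$, it is NP-hard to compute $V^*$ to within $\varepsilon RT$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized policy taking polynomial expected time per step has loss at most $\varepsilon RT/2$ on all these networks.*

*Proof.* See Appendix B. □

When (2) fails, an infested node can be likelier than a susceptible one to be clear at the next step. A long chain of such nodes reverses the sign of a signal, and this lets the network encode conflicting choices.

Finally, prices can be replaced by a budget that holds in expectation.

**Corollary 1.** *Assume (2) and $C,\Lambda>0$, and let $\varepsilon,\beta\in(0,1/2]$. Consider maximizing the expected discounted sum of $\sum_ic_i(1-s_i)$, subject to an expected discounted spending of at most $\beta\Lambda T$. With probability at least $0.99$, one can find a randomized policy that meets the budget and is within $\varepsilon CT$ of the optimum. Finding it and running it take expected time $(mNT/(\varepsilon\beta))^{O(1/(\varepsilon\beta)^2)}$.*

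*Proof.* Rescale so that $CT=\Lambda T=1$. Write $b(\pi),s(\pi)\in[0,1]$ for the benefit and the spending of a policy, and $b^*$ for the constrained optimum. Let $\eta$ be a small constant times $\varepsilon\beta$.

For each multiple $\kappa$ of $\eta$ in $[0,1/\beta]$, apply Theorem 1 with all prices multiplied by $\kappa$ and both accuracy parameters equal to $\eta$. Let $\mathcal P$ consist of these policies and the policy that never treats. By linear programming duality, the best mixture of $\mathcal P$ that meets the budget has benefit

$$\min_{\kappa\ge0}\ \max_{\pi\in\mathcal P}\ \big[b(\pi)-\kappa(s(\pi)-\beta)\big].$$

For $\kappa>1/\beta$, never treating makes the bracket exceed $1$. For $\kappa\le1/\beta$, the policy of the nearest grid point makes it at least $b^*-O(\eta/\beta)$.

Estimate all benefits and spendings to within $\eta$ by simulation. Choose the best mixture according to the estimates, using upper estimates of spending and the exact value $0$ for never treating. This mixture meets the budget. The best true mixture passes the same test once a fraction $2\eta/\beta$ of its weight is moved to never treating. The total loss is therefore $O(\eta/\beta)$. □

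## 4 DISCUSSION

For priced treatments, the intuition of Péron et al. is correct in a precise sense. A bound on the probability of change makes arbitrary networks approximable in polynomial time exactly when that bound is at most one half, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Connectivity plays no role, and the expected number of changes per step may be proportional to $N$.

Condition (2) was used only to obtain (3). In the variant of the model where a cleared node can be reinfested within the same step, (3) holds with $D_{i,t}$ and $G_{i,t}$ independent. Theorem 1 then needs no condition on the probabilities.

The results have three limitations. First, we give no policy for a hard cap on simultaneous treatments, such as the three islands of [14]. A policy that spends at most $\beta\Lambda$ at every step does meet the budget of Corollary 1, so the optimum approximated there is an upper bound for the capped problem. Second, the error is additive, and it says little when the available gain is small compared with $\varepsilon\Lambda T$. Third, the exponent $O(1/\varepsilon^2)$ makes the algorithm impractical as stated, and we have run no experiments. We do not know whether the time can be made polynomial in $1/\varepsilon$ as well.

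## REFERENCES

[1] P. Alimonti and V. Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 123–134.

[2] S. Assadi, S. C. Liu, and R. E. Tarjan. 2021. An auction algorithm for bipartite matching in streaming and massively parallel computation models. In *SOSA*.

[3] A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, and A. Vullikanti. 2022. Controlling epidemic spread using probabilistic diffusion models on networks. arXiv:2202.08296.

[4] D. P. Bertsekas. 1988. The auction algorithm: a distributed relaxation method for the assignment problem. *Annals of Operations Research* 14, 105–123.

[5] S. Cetin, Y. Chen, and D. A. Goldberg. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[6] Y. Chen. 2021. *Efficient Algorithms for High-Dimensional Data-Driven Sequential Decision-Making.* Ph.D. dissertation, Cornell University.

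[7] Y. Chen and D. A. Goldberg. 2018. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[8] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis. 2014. An efficient curing policy for epidemics on graphs. arXiv:1407.2241.

[9] N. Forsell and R. Sabbadin. 2006. Approximate linear-programming algorithms for graph-based Markov decision processes. In *ECAI*.

[10] A. V. Goldberg and R. E. Tarjan. 1988. A new approach to the maximum-flow problem. *Journal of the ACM* 35, 921–940.

[11] T. E. Harris. 1978. Additive set-valued Markov processes and graphical methods. *Annals of Probability* 6, 355–378.

[12] M. Kearns, Y. Mansour, and A. Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 193–208.

[13] H. N. Nguyen and K. Onak. 2008. Constant-time approximation algorithms via local improvements. In *FOCS*.

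[14] M. Péron, P. L. Bartlett, K. H. Becker, K. Helmstedt, and I. Chadès. 2018. Two approximate dynamic programming algorithms for managing complete SIS networks. In *COMPASS '18*.

[15] J. M. W. Rhys. 1970. A selection problem of shared fixed costs and network flows. *Management Science* 17, 200–207.

[16] P. Robbel, F. A. Oliehoek, and M. J. Kochenderfer. 2016. Exploiting anonymity in approximate linear programming: scaling to large multiagent MDPs. In *AAAI*.

[17] N. J. Watkins and G. J. Pappas. 2018. Control of generalized discrete-time SIS epidemics via submodular function minimization. arXiv:1808.05239.

[18] Y. Yoshida, M. Yamamoto, and H. Ito. 2012. Improved constant-time approximation algorithms for maximum matchings and other optimization problems. *SIAM Journal on Computing* 41, 1074–1093.

[19] J. Zhang and P. Jaillet. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

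## A PROOF OF PROPOSITION 2

By (7) and the definition of the rates,

$$\sum_{v'}A(v,v')\le L^2\Delta,\qquad \mu(v)A(v,v')=\mu(v')A(v',v).\tag{8}$$

Nested calls to Search within one round have decreasing times, so their expected number is at most $\sum_n(L^2\Delta)^n/n!$. By induction on the round, all the expectations below are finite.

The first $r-1$ rounds of Run$(v,r)$ have the law of Run$(v,r-1)$. The *mass* of an event concerning runs is its probability, summed over the starting vertex $v$ with weights $\mu(v)$.

### A.1 One round

Fix a round $r$. We define *classes* $\alpha$ and their masses $\nu(\alpha)$ as follows.

- A bidder class is a pair $(u,k)$ with $0\le k<L$. Its mass is $\mu(u)$ times the probability that Run$(u,r-1)$ returns $(k,\text{none})$.
- An item class is a pair $(z,k')$ with $0\le k'\le L$. Its mass is $\mu(z)$ times the probability that Run$(z,r-1)$ returns level $k'$.

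These two classes are *compatible* if $u\sim z$ and $k'\le k$. For compatible classes $\alpha,\alpha'$ with vertices $v,v'$, in either order, put $B(\alpha,\alpha')=A(v,v')\nu(\alpha')/\mu(v')$. For other pairs put $B(\alpha,\alpha')=0$. For compatible classes whose bidder is $u$,

$$\nu(\alpha)B(\alpha,\alpha')=L^2\nu(\alpha)\nu(\alpha')/\mu(u).\tag{9}$$

So $B$ is self-adjoint for the form $\langle\varphi,\psi\rangle=\sum_\alpha\nu(\alpha)\varphi_\alpha\psi_\alpha$.

Let $f_\alpha(\tau)$ be the probability that Search$(\alpha,r,\tau)$ returns none. Points that pass the compatibility test with class $\alpha'$ arrive at rate $B(\alpha,\alpha')$. Such a point at time $\tau$ succeeds independently with probability $f_{\alpha'}(\tau)$. Hence, with products taken coordinatewise,

$$f(0)=1,\qquad f'=-fh,\qquad\text{where }h=Bf.\tag{10}$$

The mass of runs of class $\alpha$ whose search in round $r$ returns $\alpha'$ is

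$$F(\alpha,\alpha')=\nu(\alpha)B(\alpha,\alpha')\int_0^1f_\alpha(\tau) f_{\alpha'}(\tau)\,d\tau.\tag{11}$$

By (9), $F$ is symmetric.

**Lemma 1.** *After any number of rounds, for every item $z$ and every $k\ge0$, the mass of runs of $z$ at level $k+1$ equals the mass of bidder runs at level $k$ with partner $z$.*

*Proof.* Both masses start at zero. In round $r$, both groups call Search$(z,k+1,r,1)$, and a run stays in its group exactly when this call returns none. The first group gains $\sum_{u,k'}F((z,k'),(u,k))$. The second gains $\sum_{u,k'}F((u,k),(z,k'))$. These gains are equal. □

### A.2 The error

After $r$ rounds, let $M_r$ be the mass of unmatched bidders, and let $b_r$ be the part of it at levels below $L$.

By Lemma 1, the mass $\mu(U)-M_r$ of matched bidders equals the mass of items at a positive level, which cannot decrease. The mass $M_r-b_r$ of unmatched bidders at level $L$ cannot decrease either. So $b_r$ is nonincreasing.

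Consider the expected sum of all levels, weighted by $\mu$. It is at most $2L\mu(U)$, since items at a positive level have mass at most $\mu(U)$. In round $r$ it grows by at least $b_{r-1}$. Indeed, each unsuccessful bidder rises by one. By the symmetry of $F$, the successful bidders have the same mass as the successful items, and each of those items rises by at least one. Therefore, with $n=L^2$,

$$\sum_{r=1}^{n}b_{r-1}\le2L\mu(U),\qquad b_n\le2\mu(U)/L.\tag{12}$$

Let $k_v$ be the level returned by Run$(v,n)$, with independent runs for the different vertices. Suppose that $u\sim z$ and $k_u>k_z$, and consider the first round after which the level of $u$ exceeds that of $z$. Levels never fall, and a bidder rises by at most one per round. So the two levels were equal before this round, the two runs were in compatible classes, and both searches returned none.

In the next display, the inner sums run over the compatible pairs of round $r$, with $\alpha$ the bidder class and $u$ its vertex. Using (9), (11), the monotonicity of $f$ and (12), we obtain

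$$\sum_{z}\sum_{u\sim z}\mu(z)\Pr(k_u>k_z)\le\sum_{r=1}^n\sum_{\alpha,\alpha'}\frac{\nu(\alpha)\nu(\alpha')}{\mu(u)}f_\alpha(1)f_{\alpha'}(1)\le\frac1{L^2}\sum_{r=1}^n\sum_{\alpha,\alpha'}F(\alpha,\alpha')\le\frac{2\mu(U)}L.\tag{13}$$

By Lemma 1, the levels of the items cancel those of the matched bidders, except for one unit per unit of matched mass. Hence

$$\sum_z\mu(z)\mathbb Ek_z-\sum_u\mu(u)\mathbb Ek_u\le\mu(U)-L(M_n-b_n).$$

We also have $\max_{u\sim z}Y_u\le k_z/L+\sum_{u\sim z}\mathbf 1[k_u>k_z]$. Combining these two inequalities with (12) and (13) gives

$$\mathbb E\,\Phi(Y)\le-M_n+5\mu(U)/L.$$

It remains to show that $\Phi(y)\ge-M_n$ for every $y\in[0,1]^U$. Let $\chi(u,z)$ be the final mass of runs of $u$ with partner $z$. It is supported on edges, and $\sum_u\chi(u,z)\le\mu(z)$ by Lemma 1. Thus

$$\Phi(y)\ge\sum_{u,z}\chi(u,z)y_u-\sum_u\mu(u)y_u=-\sum_u\Big(\mu(u)-\sum_z\chi(u,z)\Big)y_u\ge-M_n.$$

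### A.3 The work

Fix a round $r$ again. Let $Q_\alpha(\tau)$ be the expected number of calls to Run made, at any depth, by Search$(\alpha,r,\tau)$. If $v$ is the vertex of $\alpha$, put $g_\alpha=\sum_{v'}A(v,v')W_{r-1}(v')$.

A point at time $\tau$ is examined exactly when no earlier point has succeeded. This has probability $f_\alpha(\tau)$ and is independent of the randomness used for that point. Hence

$$Q(0)=0,\qquad Q'=f\,(g+BQ).$$

By (10), $h'=-B(fh)$. Since $B$ is self-adjoint,

$$\frac d{d\tau}\langle h,Q\rangle=-\langle fh,BQ\rangle+\langle fh,g+BQ\rangle=-\langle f',g\rangle.$$

So $\langle h,Q\rangle=\langle1-f,g\rangle$, and therefore

$$\frac d{d\tau}\langle1,Q\rangle=\langle f,g\rangle+\langle Bf,Q\rangle=\langle1,g\rangle.$$

Write $\mathcal W_r=\sum_{v\in U\cup Z}\mu(v)W_r(v)$. By (8),

$$\langle1,Q(1)\rangle=\langle1,g\rangle\le\sum_{v,v'}\mu(v)A(v,v')W_{r-1}(v')\le L^2\Delta\,\mathcal W_{r-1}.$$

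In round $r$, the runs that directly call Search$(\alpha,r,1)$ have mass at most $2\nu(\alpha)$. They are the runs of class $\alpha$ and, for an item class, their partners as counted by Lemma 1. Hence $\mathcal W_r\le(1+2L^2\Delta)\mathcal W_{r-1}$. Since $\mathcal W_0=\mu(U\cup Z)$, the proposition follows. □

## B PROOF OF THEOREM 2

Auxiliary notation in this appendix is local to it. Maximum independent set is APX-hard on graphs of maximum degree three [1], and such a graph on $n$ vertices has an independent set of size at least $n/4$. So for some $\zeta>0$ it is NP-hard to estimate the independence number $\operatorname{ind}(\mathcal G)$ of such a graph $\mathcal G$ to within $\zeta n$.

### B.1 The network

Fix a rational $b$ with $1/2<b<\min(\bar p,1)$. Put $\rho=b-1/2$, and fix an integer $k>2/\rho$. We will choose constants $\eta\le\min(2\rho,1/4)$, $\gamma$, $c$ and $M$, in this order, depending only on $b$ and $k$. Orient the edges of $\mathcal G$ arbitrarily. The network has the following nodes.

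- A *source* is initially infested and has effectiveness $0$.
- Each vertex $u$ is a node, initially infested, with transmission probability $1/2$ from the source. Its effectiveness is $1/2$ without treatment and $b$ with treatment, at a price $\lambda_u$.
- For each edge $(u,v)$, a chain of $k$ *relays* starts from $u$ and a chain of $k+1$ relays starts from $v$. A relay has effectiveness $b$. It has transmission probability $1/2$ from the source and $\eta$ from its predecessor.
- Each edge has an *edge node* of weight $1$ and effectiveness $0$, with transmission probability $\eta$ from the last relay of each of its two chains.
- Each vertex $u$ has $M$ *timers* of weight $c$ and effectiveness $0$. A timer has transmission probability $1/4$ from the source and $1/4$ from $u$.

Relays, edge nodes and timers are initially susceptible. Only the vertex nodes respond to treatment. All other weights, prices and transmission probabilities are zero. This network has $p=b$.

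When a vertex node is not treated, its next state is a fair coin, whatever its current state. Treating it while it is infested lowers its next infestation probability by $\rho$.

### B.2 A chain reverses the sign of a signal

Consider a chain $z_0=u,z_1,z_2,\dots$ We compare two runs: in the first, $u$ is treated at time $0$ only, and in the second it is never treated. Write $\partial$ for the first expectation minus the second, and put $d_j(t)=\partial z_j(t)$. Then $d_0(1)=-\rho$, and $d_0(t)=0$ for $t\ne1$.

Couple the runs so that $u$ differs only at time $1$. Represent each link of probability $\eta$ by independent indicators of being open at each step, and use the same randomness for the relays in both runs. Then $z_j$ agrees in the two runs up to time $j$. Later it can differ only if each of the first $j$ links has been open at least once.

By (1), the conditional mean of $z_j(t+1)$ is

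$$\tfrac12-\rho z_j(t)+\tfrac\eta2\,(1-z_j(t))\,z_{j-1}(t).$$

Let $\phi(t)$ be the probability that a relay cut off from its predecessor is susceptible at time $t$. We have $\phi(0)=1$ and $\phi(t+1)=\tfrac12+\rho(1-\phi(t))$, so $\phi(t)\in[1/2,1]$.

Fix $j\ge1$ and $t$, and let $\eta\to0$. On the event that link $j$ is never open before time $t$, the state $z_j(t)$ is the same in both runs and is independent of $z_{j-1}$. Off that event, a difference at $z_{j-1}$ or $z_j$ requires $j$ links to open, which has probability $O(\eta^j)$. Since $d_{j-1}(t)=O(\eta^{j-1})$, we obtain

$$\partial\big[(1-z_j(t))z_{j-1}(t)\big]=\phi(t)d_{j-1}(t)+O(\eta^j).$$

By induction, $d_j(t)=\eta^je_j(t)+O(\eta^{j+1})$, where $e_0=d_0$ and, for $j\ge1$,

$$e_j(0)=0,\qquad e_j(t+1)=-\rho\,e_j(t)+\tfrac12\phi(t)\,e_{j-1}(t).$$

In particular, $e_j(t)=0$ for $t\le j$, and $e_j(j+1)<0$. The ratios $r_j=e_j(j+2)/e_j(j+1)$ satisfy $r_0=0$ and $r_j=-\rho+r_{j-1}\phi(j+1)/\phi(j)$. Hence

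$$r_k=-\rho\sum_{j=1}^k\frac{\phi(k+1)}{\phi(j+1)}\le-\frac{\rho k}2<-1.\tag{14}$$

Now let $g_j(t)=\partial\prod_{t'<t}(1-\eta z_j(t'))$. This is exactly zero for $t\le j+1$. Expanding the product gives, for fixed $t$,

$$g_j(t)=-\eta^{j+1}\sum_{t'<t}e_j(t')+O(\eta^{j+2}).$$

By (14), we can fix a small rational $\eta$ such that $g_k(k+3)<0<g_{k+1}(k+3)$. The product $g_k(t)g_{k+1}(t)$ vanishes for $t<k+3$ and is bounded by $1$ in absolute value. We can therefore fix a small rational $\gamma\le1/2$ such that

$$w:=-\sum_t\gamma^tg_k(t)g_{k+1}(t)>0.$$

### B.3 The optimal value

Let $V_0(s)$ be the value of never treating. Let $Q(s,S)$ be the value of treating a set $S$ of infested vertex nodes in state $s$, and never treating again. Treating a susceptible node is useless, so we ignore such actions.

Start from $s_0$. The two sides of an edge $(u,v)$ are independent, so the probability that its edge node is susceptible at time $t$ is a product of two factors. Treating $u$ adds $g_k(t)$ to the first factor, and treating $v$ adds $g_{k+1}(t)$ to the second. The discounted reward of the edge node is thus an affine function of $\mathbf 1[u\in S]$ and $\mathbf 1[v\in S]$, minus $w\mathbf 1[u,v\in S]$.

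Let $\alpha_u$ be the sum of the linear coefficients of $\mathbf 1[u\in S]$ over the edges at $u$. Since $T\le2$, we have $|\alpha_u|\le6$. All these constants are rational, being obtained from values of fixed finite Markov chains with rational data.

In any state, treating an infested $u$ raises the discounted reward of each of its susceptible timers by a fixed positive rational multiple of $c$. Choose $c$ so that this gain equals $\Gamma=12+w$, and set

$$\lambda_u=M\Gamma+\alpha_u-w>0.$$

Writing $e(S)$ for the number of edges inside $S$, we obtain

$$Q(s_0,S)=V_0(s_0)+w\,(|S|-e(S)).$$

The maximum of $|S|-e(S)$ is $\operatorname{ind}(\mathcal G)$, as one sees by deleting an endpoint of each edge inside $S$.

Later treatments add almost nothing. Let $M_u(s)$ be the number of susceptible timers of $u$ in state $s$. Treating $S$ affects at most $3|S|$ edge nodes, and changes the reward of each by at most $2$. So in every state,

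$$Q(s,S)-V_0(s)\le\sum_{u\in S}\big(\Gamma M_u(s)+6-\lambda_u\big)\le\Gamma\sum_{u\in S}\big(M_u(s)-M+1\big)\le\Gamma\cdot\#\{u:M_u(s)=M\}.$$

Because of the source, $\Pr(M_u(s_t)=M)\le(3/4)^M$ for all $t\ge1$, under every policy. By telescoping, the value of a policy that treats the sets $S_t$ is

$$V_0(s_0)+\mathbb E\sum_t\gamma^t\big[Q(s_t,S_t)-V_0(s_t)\big].$$

Since $\sum_{t\ge1}\gamma^t\le1$, it follows that

$$0\le V^*-V_0(s_0)-w\operatorname{ind}(\mathcal G)\le\Gamma n(3/4)^M.\tag{15}$$

Choose $M$ with $\Gamma(3/4)^M\le w\zeta/3$. Then $RT=O(n)$, so there is a constant $\varepsilon>0$ with $\varepsilon RT\le w\zeta n/3$. The number $V_0(s_0)$ is easy to compute, since it is a sum of one constant per edge and one per timer.

To make the network complete, replace every zero transmission probability by a number $\iota>0$. Each transition law moves by at most $N^2\iota$ in total variation, so $V^*$ moves by at most $N^2\iota RT^2$. An inverse-polynomial $\iota$ makes this at most $w\zeta/3$ and keeps $p\le\bar p$.

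By (15), an estimate of $V^*$ to within $\varepsilon RT$ now gives $\operatorname{ind}(\mathcal G)$ to within $\zeta n$. This proves NP-hardness.

Finally, suppose that a policy with polynomial expected time per step has loss at most $\varepsilon RT/2$. Averaging a constant number of simulations of constant length estimates its value to within $\varepsilon RT/2$, with probability at least $0.9$. This estimates $V^*$ to within $\varepsilon RT$, and so $\mathrm{NP}\subseteq\mathrm{BPP}$. □
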